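# Randomized Euler-extrapolated splitting method and the optimal number of real solves for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider complex symmetric matrices $A=\sum_j a_jK_j$, where the $K_j$ are real symmetric positive semi-definite with positive definite sum and the $a_j$ lie in an open half-plane. The $K_j$ need not commute. A step of a splitting method is a solve with a real matrix $\sum_j p_jK_j$, where $p$ belongs to an arbitrary prescribed family of positive vectors. We determine the worst-case number of steps needed by the best adaptive randomized method, asymptotically in the accuracy and within a factor of two. It is governed by a max–min Kantorovich ratio. The upper bound is attained by an Euler-extrapolated iteration that changes its splitting at random times. For positive definite systems and regular two-level families, this iteration has exactly the optimal convergence factor, and it can be arbitrarily faster than every deterministic method.

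2020 Mathematics Subject Classification. **65F10**. 65F08, 65Y20, 68W20.

Keywords. complex symmetric matrix, splitting iteration, randomization, optimal parameters, lower bound.

## 1 Introduction

We study the linear system

$$Ax\equiv(a_1K_1+\cdots+a_dK_d)x=b,\qquad x,b\in\mathbb C^n. \tag{1.1}$$

The matrices $K_j\in\mathbb R^{n\times n}$ are symmetric positive semi-definite and their sum is positive definite. The coefficients $a_j\neq0$ lie in a sector with vertex $0$ and half-angle $\alpha<\pi/2$. We write $P(z)=\sum_jz_jK_j$ for $z\in\mathbb C^d$, so that $A=P(a)$.

The familiar system $(W+iT)x=b$ is the case $a=(1,i)$. More terms appear when stiffness, mass and damping are kept apart, or when the $K_j$ are element matrices of a heterogeneous medium.

The HSS method of Bai, Golub and Ng [2] has led to many schemes that need only real positive definite solves, among them MHSS [3], PMHSS [4] and the Euler-extrapolated method of Li and Ma [5]. Xie and Li [1] alternate between $W$ and $\sin(\theta)W+\cos(\theta)T$, and they optimize $\theta$ under the hypothesis $WT=TW$. Both matrices have the form $P(p)$ with $p>0$, if we take $K_1=W-\varepsilon T$ and $K_2=T$ with $\varepsilon>0$ small. Each of these papers tunes one scheme. The question behind them is more general: *given the real matrices with which we can solve, how fast can any method converge?*

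For a single positive definite preconditioner, the conjugate gradient rate is optimal for deterministic methods [9]. Lower bounds for randomized methods that use products with one matrix are proved in [10, 11, 12]. Several preconditioners are combined in [6], and randomly ordered subspace corrections are analyzed in [7, 8], but these works concern particular methods. Woodworth and Srebro [13] separate randomized from deterministic methods for finite sums, when a query accesses one summand. We know of no earlier answer for an arbitrary family of splittings, even when $A$ is positive definite.

Let $\mathcal P\subset(0,\infty)^d$ be the nonempty family of permitted coefficient vectors, and let $\Delta$ be the probability simplex in $\mathbb R^d$. Define

$$\kappa_*=\max_{\omega\in\Delta}\ \inf_{p\in\mathcal P}\ \frac{\big(\sum_j\omega_jp_j\big)\big(\sum_j\omega_j|a_j|^2/p_j\big)}{\big|\sum_j\omega_ja_j\big|^2},\qquad q_*=\frac{\sqrt{\kappa_*}-1}{\sqrt{\kappa_*}+1}. \tag{1.2}$$

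The maximum exists by upper semicontinuity, and $\kappa_*\ge1$ by the Cauchy–Schwarz inequality. We prove the following results. The worst case is taken over all $n$, $K_j$ and $b$, and arithmetic is exact.

1. The optimal convergence factor per solve, among all adaptive randomized methods, lies between $q_*$ and $\sqrt{q_*}$ (Theorem 3.4). For large $\kappa_*$ and $\varepsilon\to0$, accuracy $\varepsilon$ therefore costs between about $\frac12\sqrt{\kappa_*}\ln\frac1\varepsilon$ and $\sqrt{\kappa_*}\ln\frac1\varepsilon$ solves.
2. For methods of Krylov type, the lower bound holds even if the sequence of splittings is chosen with full knowledge of the matrices (Theorem 3.3).
3. If all $a_j=1$ and $\mathcal P$ is a regular two-level family, the optimal factor equals $\sqrt{q_*}$ (Theorem 3.5). Deterministic methods can be slower by an unbounded factor (Example 2).

With a fixed splitting, our iteration is a Peaceman–Rachford scheme [14] of the kind used by Eyre and Milton [15]. Changing a parameter on the toss of a coin resembles loopless variance reduction [16]. The hard systems are modelled on series and parallel laminates and on the hierarchical Bruggeman medium; see [17]. The new ingredients are the switching rule, the quantity (1.2), and systems that are hard for all sequences of splittings at once.

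Section 2 describes the class of methods and the new iteration. Section 3 proves its convergence, selects its parameters and establishes the lower bounds. Section 4 gives three examples.

## 2 The RES iteration method

We first fix the class of competitors. A *method* knows $a$, $\mathcal P$ and $b$. In one *step* it chooses $p\in\mathcal P$ and $r\in\mathbb C^n$, and it receives

$$v=P(p)^{-1}r,\qquad K_1v,\ \ldots,\ K_dv.$$

These choices and the output $\hat x$ may be any measurable functions of the earlier answers and of random numbers. The system is fixed before the random numbers are drawn.

Put $\|v\|_M^2=v^*Mv$ and $G=\sum_j|a_j|K_j$. The optimal error after $k$ steps is

$$\mathcal E_k=\inf_{\text{methods}}\ \sup_{n,\,K_j,\,b\ne0}\ \frac{\big(\mathbb E\|\hat x-x\|_G^2\big)^{1/2}}{\|x\|_G}.$$

To construct the iteration, multiply (1.1) by $e^{-i\theta}$, where $\theta$ is chosen so that every $c_j=e^{-i\theta}a_j$ has positive real part. Let $\pi$ be a finitely supported probability distribution on the vectors

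$$m=\lambda p,\qquad p\in\mathcal P,\quad \operatorname{Re}\lambda>0,$$

and let $t>0$. The randomized Euler-extrapolated splitting (RES) method keeps one auxiliary vector for each term.

**Algorithm 2.1 (The RES method).** Set $y_j^{(0)}=0$ for all $j$, and draw $m^{(1)}$ from $\pi$. For $k=1,2,\ldots$, write $m=m^{(k)}$ and compute

$$\begin{cases}P(m)\,x^{(k)}=e^{-i\theta}b+\sum_j(m_j-c_j)K_jy_j^{(k-1)},\\[3pt] (\bar m_j+c_j)\,y_j^{(k)}=2\operatorname{Re}(m_j)\,x^{(k)}-(m_j-c_j)\,y_j^{(k-1)},\qquad j=1,\ldots,d.\end{cases} \tag{2.1}$$

Then, independently of the past, keep $m^{(k+1)}=m^{(k)}$ with probability $q=t/(1+t)$, and otherwise draw $m^{(k+1)}$ afresh from $\pi$.

Since $P(m)=\lambda P(p)$, an iteration needs one solve with a real positive definite matrix. Each $y_j^{(k)}$ is a linear combination of $x^{(1)},\ldots,x^{(k)}$, so an iteration is one step in the above sense. Only the entries of $y_j$ on which $K_j$ acts have to be stored.

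## 3 Convergence analysis and optimality

For $e=(e_1,\ldots,e_d)\in(\mathbb C^n)^d$, define

$$V_m(e)=\sum_j\frac{|m_j-c_j|^2}{4\operatorname{Re}m_j}\|e_j\|_{K_j}^2,\qquad U(e)=\sum_j\operatorname{Re}(c_j)\|e_j\|_{K_j}^2 .$$

Let $e_j^{(k)}=y_j^{(k)}-x$. The first lemma is the Peaceman–Rachford energy identity in the present notation.

**Lemma 3.1.** With $m=m^{(k)}$,

$$V_m(e^{(k)})+U(e^{(k)})=V_m(e^{(k-1)}),\qquad \|x^{(k)}-x\|^2_{P(\operatorname{Re}m)}\le4V_m(e^{(k-1)}).$$

*Proof.* Put $z=x^{(k)}-x$ and $g_j=(m_j-c_j)e_j^{(k-1)}$. The equations (2.1) hold when all iterates are replaced by $x$. Subtracting gives

$$P(m)z=\sum_jK_jg_j,\qquad(\bar m_j+c_j)e_j^{(k)}=2\operatorname{Re}(m_j)z-g_j .$$

The first equation yields

$$\sum_j\operatorname{Re}(m_j)\|z\|_{K_j}^2=\operatorname{Re}\sum_jz^*K_jg_j. \tag{3.1}$$

The asserted inequality follows from (3.1) by Cauchy–Schwarz. Expanding the square in the second equation and using (3.1), we obtain

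$$\sum_j\frac{|\bar m_j+c_j|^2}{4\operatorname{Re}m_j}\|e_j^{(k)}\|_{K_j}^2=\sum_j\frac{\|g_j\|_{K_j}^2}{4\operatorname{Re}m_j}=V_m(e^{(k-1)}).$$

Finally, $|\bar m_j+c_j|^2=|m_j-c_j|^2+4\operatorname{Re}(m_j)\operatorname{Re}(c_j)$. Q.E.D.

The next theorem shows that each coefficient has to be approximated only on average.

**Theorem 3.1.** Suppose that

$$\mathbb E_{m\sim\pi}\frac{|m_j-c_j|^2}{4\operatorname{Re}m_j}\le t\operatorname{Re}c_j,\qquad j=1,\ldots,d. \tag{3.2}$$

Let $H=P(\operatorname{Re}c)$, and let $\beta$ be the largest value of $\operatorname{Re}c_j/\operatorname{Re}m_j$ over all $j$ and all $m$ in the support of $\pi$. Then, for every system (1.1) and every $k\ge1$,

$$\mathbb E\|x^{(k)}-x\|_H^2\le4\beta(1+t)\Big(\frac t{1+t}\Big)^k\|x\|_H^2 .$$

*Proof.* By (3.2), $\mathbb E_{m\sim\pi}V_m(e)\le tU(e)$ for every fixed $e$. Put $u_k=\mathbb E\,V_{m^{(k+1)}}(e^{(k)})$, so that $u_0\le t\|x\|_H^2$.

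The switching probability satisfies $(1-q)t=q$. Conditioning on the first $k$ iterations and applying Lemma 3.1, we get

$$u_k\le\mathbb E\big[qV_{m^{(k)}}(e^{(k)})+(1-q)t\,U(e^{(k)})\big]=q\,\mathbb E\,V_{m^{(k)}}(e^{(k-1)})=q\,u_{k-1}.$$

The inequality in Lemma 3.1 now gives $\mathbb E\|x^{(k)}-x\|_H^2\le4\beta u_{k-1}\le4\beta tq^{k-1}\|x\|_H^2$. Q.E.D.

For $\omega\ge0$ and a vector $z$ without zero entries, write

$$\phi_\omega(z)=\sum_j\omega_jz_j,\qquad\chi_\omega(z)=\sum_j\omega_j|a_j|^2/z_j .$$

**Theorem 3.2.** For every $\kappa>\kappa_*$ there are an angle $\theta$, with all $\operatorname{Re}c_j>0$, and a distribution $\pi$, with at most $d+1$ atoms, that satisfy (3.2) for $t=(\sqrt\kappa-1)/2$. For this choice, $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

*Proof.* 1) *The angle.* On $\Delta$, put

$$g(\omega)=\inf_{p\in\mathcal P}\big(\phi_\omega(p)\chi_\omega(p)-|\phi_\omega(a)|^2\big)^{1/2}.$$

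The expression under the root is the determinant of the positive semi-definite matrix

$$\sum_j\omega_j\begin{pmatrix}p_j&a_j\\ \bar a_j&|a_j|^2/p_j\end{pmatrix}.$$

By Minkowski's determinant inequality, $g$ is an infimum of continuous concave functions. Hence it is concave and upper semicontinuous.

For $|\zeta|\le1$, let $F(\omega,\zeta)=g(\omega)-\sqrt{\kappa-1}\operatorname{Re}(\zeta\phi_\omega(a))$. By (1.2), $g(\omega)\le\sqrt{\kappa_*-1}\,|\phi_\omega(a)|$, and $|\phi_\omega(a)|$ is bounded away from zero on $\Delta$. Thus $\sup_\omega\inf_\zeta F<0$.

Both domains are compact and convex, and $F$ is concave and upper semicontinuous in $\omega$ and affine in $\zeta$. Sion's minimax theorem [18] therefore allows us to exchange the supremum and the infimum. So some $\zeta$ satisfies

$$0\le g(\omega)<\sqrt{\kappa-1}\operatorname{Re}(\zeta\phi_\omega(a))\qquad\text{for all }\omega\in\Delta. \tag{3.3}$$

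This remains true when $\zeta$ is replaced by $\zeta/|\zeta|=e^{-i\theta}$. In particular, $\operatorname{Re}c_j>0$ for all $j$.

2) *The distribution.* Fix $\omega\in\Delta$ and write $\phi_\omega(c)=\xi+i\eta$. By (3.3), there is $p\in\mathcal P$ for which

$$R=\big(\phi_\omega(p)\chi_\omega(p)-\eta^2\big)^{1/2}$$

satisfies $\xi\le R<\sqrt\kappa\,\xi$. Take $\lambda=(R+i\eta)/\phi_\omega(p)$ and $m=\lambda p$. Then

$$\sum_j\omega_j\frac{|m_j-c_j|^2}{4\operatorname{Re}m_j}=\frac{|\lambda|^2\phi_\omega(p)-2\operatorname{Re}(\bar\lambda\phi_\omega(c))+\chi_\omega(p)}{4\operatorname{Re}\lambda}=\frac{R-\xi}2<t\xi .$$

Let $w(m)\in\mathbb R^d$ have the entries $|m_j-c_j|^2/(4\operatorname{Re}m_j)-t\operatorname{Re}c_j$. We have shown that every $\omega\in\Delta$ has negative inner product with some $w(m)$.

Consequently the convex hull of the vectors $w(m)$ meets the open negative orthant. Otherwise a separating hyperplane would give $\omega\in\Delta$ with $\omega\cdot w(m)\ge0$ for all $m$. Carathéodory's theorem now provides $\pi$. Q.E.D.

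We turn to lower bounds. For real $b$ and a sequence $p^1,p^2,\ldots$ in $\mathcal P$, define the real subspaces

$$R_0=\operatorname{span}\{b\},\qquad X_l=P(p^l)^{-1}R_{l-1},\qquad R_l=R_0+\sum_jK_jX_l .$$

Both sequences of subspaces are increasing. The complex span of $X_k$ contains the $k$th iterate of every splitting or flexible Krylov method that starts from zero and uses these solves, whatever its coefficients. We write $\operatorname{dist}_G(x,X_k)$ for the $G$-distance from $x$ to this complex span.

**Theorem 3.3.** For every $k\ge1$ there is a system (1.1) of order at most $d(k+1)$, with real $b\neq0$, such that

$$\operatorname{dist}_G(x,X_k)\ge\cos(\alpha)\,q_*^k\,\|x\|_G$$

simultaneously for all sequences $p^1,\ldots,p^k\in\mathcal P$.

*Proof.* We may assume $\kappa_*>1$. Take a maximizer $\omega$ in (1.2), and scale it so that $|\phi_\omega(a)|=1$. Set $K_j=0$ whenever $\omega_j=0$, and omit these indices. We also drop the subscript $\omega$. Since $\chi(a)=\overline{\phi(a)}$,

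$$\phi(a)\chi(a)=1,\qquad\phi(p)\chi(p)\ge\kappa_*\quad(p\in\mathcal P).$$

1) *The blocks.* Let $\mathbf e_j$ be the coordinate vectors and $\mathbf 1$ their sum. For $\mu>0$, put

$$K_j(\mu)=\frac{\mathbf e_j\mathbf e_j^T}{\omega_j|a_j|^2}+\mu\,\omega_j\mathbf 1\mathbf 1^T .$$

Then $\sum_jz_jK_j(\mu)=D(z)+\mu\phi(z)\mathbf 1\mathbf 1^T$, where $D(z)$ is diagonal and $\mathbf 1^TD(z)^{-1}\mathbf 1=\chi(z)$. The solution $u$ for a right-hand side $r$ satisfies

$$\mathbf 1^Tu=\frac{\mathbf 1^TD(z)^{-1}r}{1+\mu\phi(z)\chi(z)},\qquad u=D(z)^{-1}\big(r-\mu\phi(z)(\mathbf 1^Tu)\mathbf 1\big). \tag{3.4}$$

For $z=a$ and $r=\mathbf 1$, the solution is $x(\mu)=(\omega_j\bar a_j)_j/(1+\mu)$.

2) *The nodes.* The function

$$J(\zeta)=\frac{\kappa_*+1}{2\kappa_*}-\frac{\kappa_*-1}{4\kappa_*}(\zeta+\zeta^{-1})$$

maps the unit circle onto $[1/\kappa_*,1]$, and $J(q_*)=0$. Let $f$ be a polynomial of degree at most $k$ with $f(0)=1$. Then $\zeta^kf(J(\zeta))$ is a polynomial with value $q_*^k$ at $q_*$. By subharmonicity, the Poisson mean of $|f\circ J|^2$ at $q_*$ is at least $q_*^{2k}$.

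Push the Poisson measure forward by $J$ and take its Gauss rule with $k+1$ points. This gives nodes $s_\nu\in(1/\kappa_*,1)$ and weights $w_\nu>0$ of sum one such that

$$\sum_{\nu=0}^kw_\nu|f(s_\nu)|^2\ge q_*^{2k} \tag{3.5}$$

for all such $f$. Define $\mu_\nu>0$ by $s_\nu=(1+\mu_\nu)/(1+\kappa_*\mu_\nu)$. Our system is

$$K_j=\bigoplus_\nu K_j(\mu_\nu),\qquad b=\bigoplus_\nu b_\nu\mathbf 1,\qquad b_\nu=\sqrt{w_\nu(1+\mu_\nu)}.$$

3) *The reachable vectors.* Given a sequence, put $\kappa_l=\phi(p^l)\chi(p^l)$ and $\Pi_l(\mu)=\prod_{h\le l}(1+\kappa_h\mu)$. We claim that:

- every vector in $R_l$ has blocks $b_\nu r(\mu_\nu)$, where $\Pi_lr$ is a vector polynomial of degree at most $l$;
- every vector in $X_l$ has blocks $b_\nu u(\mu_\nu)$, where $\Pi_lu$ has degree at most $l$ and $\Pi_l\mathbf 1^Tu$ has degree at most $l-1$.

The claim is clear for $R_0$. Formula (3.4) carries it from $R_{l-1}$ to $X_l$. It passes from $X_l$ to $R_l$ because, in $K_j(\mu)u$, the factor $\mu$ multiplies only $\mathbf 1^Tu$.

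For an element of the complex span of $X_k$, it follows that

$$\mathbf 1^T\big(x(\mu)-u(\mu)\big)=\chi(a)\frac{\Psi(\mu)}{1+\mu},$$

where $\Pi_k\Psi$ is a polynomial of degree at most $k$ and $\Psi(-1)=1$. The function

$$\Psi(\mu)\prod_{l=1}^k\frac{(1+\kappa_l\mu)(\kappa_*-1)}{(1+\kappa_*\mu)(\kappa_l-1)}$$

is a polynomial of degree at most $k$ in $s=(1+\mu)/(1+\kappa_*\mu)$, with value $1$ at $s=0$. Since $\kappa_l\ge\kappa_*$, each factor of the product lies in $(0,1]$ for $\mu>0$. Thus (3.5) gives $\sum_\nu w_\nu|\Psi(\mu_\nu)|^2\ge q_*^{2k}$.

4) *The norms.* Let $L=\sum_j\omega_j|a_j|$, so that $1\le L\le1/\cos\alpha$. On a block, Cauchy–Schwarz gives

$$\|v\|_G^2\ge(L^{-1}+\mu L)|\mathbf 1^Tv|^2\ge L^{-1}(1+\mu)|\mathbf 1^Tv|^2,$$

while $\|x(\mu)\|_G^2=L/(1+\mu)$. Summing over the blocks, we find $\operatorname{dist}_G(x,X_k)^2\ge q_*^{2k}/L$ and $\|x\|_G^2=L$. Q.E.D.

A general method may use right-hand sides outside $R_l$. A random rotation makes these useless. The argument follows the idea of the block Krylov reduction in [10].

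**Lemma 3.2.** Suppose that a system with real $b\ne0$ satisfies $\operatorname{dist}_G(x,X_{k+1})\ge\delta\|x\|_G$ for all sequences of length $k+1$. Then $\mathcal E_k\ge\delta$.

*Proof.* Fix $p^0\in\mathcal P$. The hypothesis is invariant under real congruence, so we may assume $P(p^0)=I$. Then $X_l\subset R_l$, and $R_k$ is the space $X_{k+1}$ of the sequence $(p^1,\ldots,p^k,p^0)$. Hence $\operatorname{dist}_G(x,R_k)\ge\delta\|x\|_G$ for every sequence.

Let $N$ be large, and let $Q$ be a Haar-distributed orthogonal matrix on $\mathbb R^n\otimes\mathbb R^N$. Give the method the terms $Q(K_j\otimes I)Q^T$ and the right-hand side $Q(b\otimes\mathbf e_1)$, and condition on its random numbers.

We expose $Q$ on a growing subspace $\mathcal S$. By invariance of Haar measure, the restriction of $Q$ to $\mathcal S^\perp$ is, conditionally on the exposed data, a uniformly distributed isometry onto $(Q\mathcal S)^\perp$. This remains so when we expose $Qv$ or $Q^Tv$ for a vector $v$ determined by those data. After step $l$ we shall have

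$$\mathcal S=R_l\otimes\mathbf e_1+\mathbb R^n\otimes Z$$

for a subspace $Z\subset\mathbb R^N$, and the exposed data will determine everything the method has seen. Initially $Z=\{0\}$.

Let $v$ be a real vector determined by the exposed data. The component of $Q^Tv$ in $\mathcal S^\perp$ is either zero or has a uniformly distributed direction. We can therefore realize it as a multiple of the projection onto $\mathcal S^\perp$ of a standard Gaussian matrix $Y\in\mathbb R^{n\times N}$, independent of the earlier data. Add the rows of $Y$ to $Z$, and expose $Q$ on the enlarged space $\mathcal S$. Now $Q^Tv\in\mathcal S$.

Do this for the real and imaginary parts of the right-hand side of step $l+1$. The answers then lie in the complex span of $Q(R_{l+1}\otimes\mathbf e_1+\mathbb R^n\otimes Z)$. Exposing $Q$ on $R_{l+1}\otimes\mathbf e_1$ completes the step.

Treat the output in the same way. Then $Q^T\hat x$ lies in the complex span of $R_k\otimes\mathbf e_1+\mathbb R^n\otimes Z$, where $Z$ is spanned by $2(k+1)n$ independent Gaussian vectors. Projecting the second factor onto $Z^\perp$ does not increase the $G\otimes I$-norm. So the relative error is at least $\delta\operatorname{dist}(\mathbf e_1,Z)$, whose mean square is $\delta^2(1-2(k+1)n/N)$.

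Average over the random numbers of the method, bound the mean over $Q$ by the supremum, and let $N\to\infty$. Q.E.D.

**Theorem 3.4.** For every $a$ as in (1.1) and every nonempty $\mathcal P\subset(0,\infty)^d$, we have $\mathcal E_k\ge\cos(\alpha)\,q_*^{k+1}$ and

$$q_*\le\liminf_{k\to\infty}\mathcal E_k^{1/k}\le\limsup_{k\to\infty}\mathcal E_k^{1/k}\le\sqrt{q_*}.$$

If $\kappa_*>1$, the least $k$ with $\mathcal E_k\le\varepsilon$ therefore satisfies, as $\varepsilon\to0$,

$$(1-o(1))\frac{\ln(1/\varepsilon)}{\ln(1/q_*)}\le k\le(2+o(1))\frac{\ln(1/\varepsilon)}{\ln(1/q_*)}.$$

*Proof.* The lower bound follows from Theorem 3.3 and Lemma 3.2. For the upper bound, apply Theorems 3.1 and 3.2 with $\kappa>\kappa_*$. The $H$-norm and the $G$-norm are equivalent, with constants that depend only on $a$ and $\theta$. Take $k$th roots, and then let $\kappa\downarrow\kappa_*$. Q.E.D.

For the following families the factor two disappears. Let $0<s<1$ and $\tau>1$. Let $\mathcal F$ be a nonempty collection of subsets of $\{1,\ldots,d\}$, each of size $sd$, such that every index belongs to the same number of them. Put $p_j^S=\tau$ for $j\in S$ and $p_j^S=1$ otherwise. We call $\{p^S:S\in\mathcal F\}$ a *regular two-level family*.

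**Theorem 3.5.** If all $a_j=1$ and $\mathcal P$ is a regular two-level family, then

$$\kappa_*=1+s(1-s)\frac{(\tau-1)^2}\tau,\qquad\mathcal E_k\ge q_*^{(k+1)/2},\qquad\lim_{k\to\infty}\mathcal E_k^{1/k}=\sqrt{q_*}.$$

*Proof.* The ratio in (1.2) equals $1+\omega(S)(1-\omega(S))(\tau-1)^2/\tau$, where $\omega(S)=\sum_{j\in S}\omega_j$. The mean of $\omega(S)$ over $\mathcal F$ is $s$. By concavity, the uniform vector $\omega$ is a maximizer, which gives $\kappa_*$.

Put $\rho=\sqrt{q_*}$. By Lemma 3.2 and Theorem 3.4, it suffices to find, for each $k$, a system with $\operatorname{dist}_G(x,X_k)\ge\rho^k\|x\|_G$ for all sequences.

1) *The constants.* Set

$$u=\rho\sqrt{\frac{1-s}s},\qquad v=\rho\sqrt{\frac s{1-s}},\qquad\gamma=\sqrt{\frac{u+\tau v}{v+\tau u}} .$$

Direct calculation gives

$$4(u+\tau v)(v+\tau u)=4\rho^2(\tau-1)^2\frac{\kappa_*}{\kappa_*-1}=(\tau-1)^2(1+\rho^2)^2 .$$

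Since $uv=\rho^2$, this implies $\tau(1-\gamma u)(\gamma-v)=(\gamma+u)(1+\gamma v)$.

For $S\in\mathcal F$, let $\xi=\xi^S$ equal $-u$ on $S$ and $v$ elsewhere. With $C=\tau(1-\gamma u)/(\gamma+u)$, we obtain

$$\sum_j\xi_j=0,\qquad\frac1d\sum_j\xi_j^2=\rho^2,\qquad p_j^S(1+\gamma\xi_j)=C(\gamma-\xi_j). \tag{3.6}$$

2) *The system.* Let $\mathcal H=\{h\in\mathbb R^d:\sum_jh_j=0\}$, with $\|h\|^2=d^{-1}\sum_jh_j^2$. Consider the full Fock space

$$\mathcal X=\bigoplus_{l\ge0}\mathcal H^{\otimes l}=\mathbb Rb\oplus(\mathcal H\otimes\mathcal X),$$

where $b$ is a unit vector of degree zero. Thus every $y\in\mathcal X$ consists of a scalar $y_0$ and vectors $y_1,\ldots,y_d\in\mathcal X$ with $\sum_{j\ge1}y_j=0$, and

$$\langle y,z\rangle=y_0z_0+\frac1d\sum_{j=1}^d\langle y_j,z_j\rangle .$$

Define bounded positive semi-definite operators by

$$\langle K_jy,z\rangle=\frac1d\big(\langle y+\gamma y_j,\,z+\gamma z_j\rangle+\gamma^2y_0z_0\big).$$

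Then $A=G=(1+\gamma^2)I$, so $x$ is a multiple of $b$.

3) *The reachable vectors.* Given $S_1,\ldots,S_k\in\mathcal F$, let $B_l$ be the isometry $y\mapsto\rho^{-1}\xi^{S_l}\otimes y$. Define finite-dimensional spaces by

$$\mathcal J_0=\{0\},\qquad\mathcal R_l=\mathbb Rb\oplus(\mathcal H\otimes\mathcal J_l),\qquad\mathcal J_l=(I-\rho B_l)^{-1}\mathcal R_{l-1}.$$

If $\mathcal J_{l-1}\subset\mathcal R_{l-1}$, then $(I-\rho B_l)\mathcal J_{l-1}\subset\mathcal R_{l-1}$, so $\mathcal J_{l-1}\subset\mathcal J_l$. It follows that $\mathcal J_l\subset B_l\mathcal J_l+\mathcal R_{l-1}\subset\mathcal R_l$. By induction, these inclusions hold for all $l$.

If $z\perp\mathcal R_l$, then $z_0=0$, and $z,z_1,\ldots,z_d$ are orthogonal to $\mathcal J_l$. For $y\in\mathcal J_l$ we have $y+\gamma y_j\in\mathcal J_l$, so $\langle K_jy,z\rangle=0$. Hence $K_j\mathcal J_l\subset\mathcal R_l$.

Next let $y\in\mathcal J_l$ and $z\perp\mathcal R_{l-1}$, and write $\xi=\xi^{S_l}$. Then $y_j-\xi_jy\in\mathcal J_{l-1}$, so $\langle y,z\rangle=d^{-1}\sum_j\xi_j\langle y,z_j\rangle$. By (3.6),

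$$\langle P(p^{S_l})y,z\rangle=\frac Cd\sum_j(\gamma-\xi_j)\langle y,z+\gamma z_j\rangle=C\gamma\Big(\langle y,z\rangle-\frac1d\sum_j\xi_j\langle y,z_j\rangle\Big)=0 .$$

Thus $P(p^{S_l})\mathcal J_l\subset\mathcal R_{l-1}$. Equality holds because the operator is injective and the dimensions agree. By induction, $X_l\subset\mathcal J_l$ and $R_l\subset\mathcal R_l$.

4) *The distance.* We use Blaschke factors, as in interpolation on Fock space [19]. Put $\eta_0=b$ and

$$\eta_l=(B_l-\rho I)z,\qquad z=(I-\rho B_l)^{-1}\eta_{l-1}.$$

Since $\|(B_l-\rho I)z\|=\|(I-\rho B_l)z\|$, every $\eta_l$ is a unit vector. Also $\langle\eta_l,b\rangle=(-\rho)^l$, because the range of $B_l$ is orthogonal to $b$.

Suppose $\eta_{l-1}\perp\mathcal J_{l-1}$. We have $B_l\mathcal J_{l-1}^\perp\subset\mathcal R_{l-1}^\perp\subset\mathcal J_{l-1}^\perp$. The Neumann series therefore gives $z\perp\mathcal J_{l-1}$, and then $B_lz\perp\mathcal R_{l-1}$. As $\eta_l=(I-\rho B_l)^*B_lz$, we get $\eta_l\perp\mathcal J_l$. Consequently $\operatorname{dist}(b,\mathcal J_k)\ge\rho^k$.

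Finally, there are only finitely many sequences of length $k$. Compress the $K_j$ to the sum of the corresponding spaces $\mathcal R_k$. This preserves $A=(1+\gamma^2)I$ and the relations of part 3), and it gives a system of finite order. Q.E.D.

**Remark 3.1.** Let all $a_j=1$, let $\mathcal P=\{p\}$, and put $\tau=\max_jp_j/\min_jp_j$. Kantorovich's inequality gives $\kappa_*=(\tau+1)^2/(4\tau)$. Then $\sqrt{q_*}=(\sqrt\tau-1)/(\sqrt\tau+1)$, the conjugate gradient factor. For a larger family, choosing the best single preconditioner corresponds to $\inf_p\max_\omega$ in (1.2). Random switching exchanges these two operations.

## 4 Examples

The examples are analytic. No numerical experiments are reported.

**Example 1.** Let $A=W+iT$, and allow all solves with $\sin(\vartheta)W+\cos(\vartheta)T$ for $0<\vartheta<\pi/2$. For each $\omega\in\Delta$, the numerator in (1.2) has minimum $1$, attained at $\vartheta=\pi/4$. The denominator $\omega_1^2+\omega_2^2$ has minimum $1/2$. Hence $\kappa_*=2$.

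Condition (3.2) holds with $\theta=\pi/4$, $m=(1,1)$ and $t=(\sqrt2-1)/2$. The method then uses only $W+T$ and has the factor $\sqrt2-1$, whether or not $W$ and $T$ commute. No switching is needed for this family.

**Example 2.** Let all $a_j=1$, and take a regular two-level family. Since $A\preceq P(p^S)\preceq\tau A$, conjugate gradients attain the factor $r=(\sqrt\tau-1)/(\sqrt\tau+1)$. A chain construction in the style of [9, 13] shows that no deterministic method has a smaller factor.

Consider a deterministic method with $k$ steps. Let $n=3k+4$, and let $b=f_1$ be a real unit vector. After the method has chosen $S_l$ and its $l$th right-hand side, choose a real unit vector $f_{l+1}$ orthogonal to $f_1,\ldots,f_l$ and to all right-hand sides so far. Add

$$\tau^{-1/2}(f_l+f_{l+1})(f_l+f_{l+1})^T\qquad\text{and}\qquad\tau^{1/2}(f_l-f_{l+1})(f_l-f_{l+1})^T$$

to one $K_j$ with $j\in S_l$ and to one $K_j$ with $j\notin S_l$, respectively. Repeat this once more, with any $S_{k+1}$, treating $\hat x$ as a right-hand side. Add $2f_1f_1^T+2f_{k+2}f_{k+2}^T$ to $K_1$, and let every $K_j$ equal $I/d$ on the orthogonal complement of all the $f_l$.

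The matrix $P(p^{S_l})$ does not couple $f_l$ to $f_{l+1}$. Hence the answer at step $l$ is independent of the later choices, and the construction is consistent.

Substitution gives $x=\frac14\sum_{l=1}^{k+2}r^{l-1}f_l$ and $\|x\|_A=\frac12$. Since $A\succeq\tau^{-1/2}I$ and $\hat x\perp f_{k+2}$, the relative error is at least $\frac12\tau^{-1/4}r^{k+1}$.

Now let $\mathcal F$ consist of the singletons, with $d\ge\tau$. Theorem 3.5 gives $\kappa_*<2$, so the optimal randomized factor is below $\sqrt2-1$ for every $\tau$. The optimal deterministic factor $r$ tends to $1$ as $\tau\to\infty$.

**Example 3.** Consider the damped Helmholtz matrix $A=K+\sigma I$ tested in [1]. Here $K$ is the five-point negative Dirichlet Laplacian with mesh size $h$, and $\sigma\ne0$ lies in the closed first quadrant.

An interior edge $\{u,v\}$ contributes the terms $(\mathbf e_u-\mathbf e_v)(\mathbf e_u-\mathbf e_v)^T$ and $(\mathbf e_u+\mathbf e_v)(\mathbf e_u+\mathbf e_v)^T$, with coefficients $a_-=h^{-2}+\sigma/8$ and $a_+=\sigma/8$. A boundary edge contributes $\mathbf e_u\mathbf e_u^T$, with coefficient $h^{-2}+\sigma/4$.

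Partition the grid into $\ell\times\ell$ blocks, using one of the $\ell$ diagonal shifts uniformly at random. Each interior edge is cut with probability $1/\ell$. On a cut edge, give both terms the coefficient $p_j=|a_-a_+|^{1/2}$. Elsewhere take $p_j=|a_j|$. Then $P(p)$ is real, positive definite and block diagonal, as in non-overlapping Schwarz methods with Robin conditions.

Take $\theta=\pi/4$ and $m=p$. Since $\operatorname{Re}c_j\ge|a_j|/\sqrt2$,

$$1+\frac{|p_j-c_j|^2}{2p_j\operatorname{Re}c_j}\le\frac1{\sqrt2}\Big(\frac{p_j}{|a_j|}+\frac{|a_j|}{p_j}\Big).$$

On a cut edge, $p_j/|a_j|=R^{\pm1}$, where $1\le R=|a_-/a_+|^{1/2}\le1+\sqrt{8/|\sigma|}/h$. The bracket therefore has mean at most $2+(R-1)/\ell$, and (3.2) holds with

$$1+2t=\sqrt2+\frac2{\ell h\sqrt{|\sigma|}} .$$

For a fixed subdomain width $\ell h$, the convergence factor is independent of the mesh, although each step uses only real solves on non-overlapping subdomains. The mesh enters Theorem 3.1 only through the prefactor $\beta\le R$.

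## 5 Conclusions

For the systems (1.1) and any family of real solves with positive coefficients, the ratio $\kappa_*$ determines the asymptotic worst-case number of solves within a factor of two. The RES method achieves this without any commutativity hypothesis, using one Euler angle and at most $d+1$ splittings. For positive definite systems and regular two-level families, the optimal factor is exactly $\sqrt{q_*}$. For general families, its exact position in $[q_*,\sqrt{q_*}]$ remains open.
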